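# What Rebalancing Can Do to Fairness: Universality, Sharp Regularity, and Optimal Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to reduce the unfairness of a classifier is to add synthetic observations, or weight, to selected group–label cells. Guarantees for choosing the amounts typically assume that the fairness gap depends on them in a monotone or convex way. We determine how it can depend on them when the learner is logistic regression. First, the dependence can have any shape. As long as positives are not the majority, every pair of continuous functions of the training composition is, up to an arbitrarily small uniform error, the pair of group true positive rates of some population with 13 features. Second, a margin condition limits how rough the dependence is, and we identify the limit exactly: along a line of allocations, the attainable curves are those in the fractional Sobolev space $W^{2/3,3}$. Third, we solve the allocation problem with no assumption on shape. With $k$ free allocation parameters, a search guided by error rates needs $\Theta(\epsilon^{-3k})$ training runs to find an $\epsilon$-optimal allocation under an accuracy constraint. A search that also reads the cellwise training losses needs only $\Theta(\epsilon^{-3k/2})$, and we give an algorithm attaining this rate. Neither rate depends on the feature dimension or on the quality of the generator.

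## 1 Introduction

Classifiers trained on unevenly composed data often perform unevenly across sensitive groups. Changing the composition is an attractive remedy because the learning algorithm is left untouched. The change can be made by reweighting the group–label cells (Kamiran and Calders, 2012) or by generating synthetic observations within them. For Bayes classifiers and exact cost-sensitive learners, its effect on criteria such as Equal Opportunity (Hardt et al., 2016) is well understood through Lagrangian duality (Menon and Williamson, 2018; Agarwal et al., 2018; Zeng et al., 2024).

Much less is known when a possibly misspecified model is fitted with a surrogate loss. The amounts are then tuned by validation (Ma and Zhang, 2026), by bilevel optimization (Roh et al., 2021; Tanji et al., 2026), or by tree search under strong convexity and smoothness (Faw et al., 2020). Tanji et al. prove convergence to stationary points and observe several local minima in experiments. Ionescu et al. (2026) study how the harms of reweighting depend on the dataset.

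Our starting point is the work of Ma, Zhang and Zhang (2026). Their local search, ACASA, minimizes the validated Equal Opportunity gap subject to an accuracy constraint. Its guarantees require the gap to be strongly convex in the allocation or to satisfy a form of star-convexity, and the authors note that the search could otherwise stop at a spurious stationary point. This raises two questions. Which functions of the allocation can the fairness gap be? And how hard is it to find the best allocation when nothing is assumed about that function's shape?

### 1.1 Our Contributions

We answer both questions for logistic regression, the learner in the experiments of Ma, Zhang and Zhang. Theorem 1 shows that the cellwise error rates can follow arbitrary continuous functions of the composition, even with a perfect generator. Theorem 2 gives a constraint that survives: the cube of any change in an error rate is bounded by a difference of training losses. Theorem 3 characterizes the attainable curves under a margin condition, including the dependence on the margin constant. Theorem 4 determines the number of training runs needed for a globally near-optimal allocation, up to constant factors. Using the training losses, which a validation search discards, reduces this number to its square root. Corollary 1 is the finite-sample guarantee.

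Several ingredients come from earlier work. Theorem 1 is modeled on the results of Sonnenschein (1973) and Debreu (1974) for excess demand, and its proof uses inequalities of the type in Afriat (1967). Bolte et al. (2024) prove universality theorems for bilevel programs whose inner objective can be chosen freely. Here the learner is fixed and only the data vary. It is known that a small mass of points can control a convex learner (Long and Servedio, 2010; Koh et al., 2022); we need one population that does so at all compositions at once. Theorem 2 adapts a standard comparison argument (Audibert and Tsybakov, 2007). Square-root rates for approximating optimal values in one parameter are due to Rote (1992) and Giesen et al. (2012). Our algorithm combines the approximation of convex bodies by Dudley (1974) with the center-of-gravity method (Levin, 1965).

### 1.2 Organization

Section 2 gives the setup. Section 3 establishes universality, Section 4 studies regularity, and Section 5 treats the search problem. Section 6 discusses limitations. All proofs are in the Appendix.

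## 2 Problem Setup

**Data and classifiers.** A *population* consists of $K$ components. Component $c$ has a label $y_c\in\{+1,-1\}$ and a feature distribution $P_c$ on $\mathbb R^d$ with finite mean. Both labels occur. Write $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=\log(1+e^{-t})$. For $\theta=(b,\beta)$, let
$$\mathcal L_c(\theta)=\mathbb E_c\,\ell\big(y_c(b+\beta\cdot X)\big).$$
Training at a composition $w$ in the probability simplex gives $\theta(w)=\arg\min_\theta\sum_cw_c\mathcal L_c(\theta)$. We consider populations for which this minimizer exists and is unique. Its score is denoted $f_w$, and the classifier predicts $+1$ when $f_w\ge0$.

The admissible compositions form a compact convex set $W$ of dimension $k\ge1$, with all coordinates at least $w_{\min}>0$. The total weights of the two labels are $w_+$ and $w_-$.

**Cellwise augmentation.** The real cells $\mathcal C=\{A+,A-,B+,B-\}$ have probabilities $p_c$. Under reweighting or exact generation, an allocation $\mathbf a$ gives $w_c=(p_c+a_c)/(1+\sum_j a_j)$, so $K=4$ and $k\le3$. Imperfect generators enter as four more components, with $w\propto(\mathbf p,\mathbf a)$, so $K=8$ and $k\le4$. Varying the amount added to one cell traces a segment. Additional groups simply increase $K$.

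**Evaluation criteria.** Let $R_c(w)$ be the error rate in component $c$ of the classifier trained at $w$. We call $R=(R_c)$ the *response*. The Equal Opportunity gap and the prediction error are
$$\Delta_{\rm EO}(w)=|R_{A+}(w)-R_{B+}(w)|,\qquad \mathrm{Err}(w)=\sum_{c\in\mathcal C}p_cR_c(w).$$

**Training losses.** Let $L_c(w)=\mathcal L_c(\theta(w))$. Comparison with $\theta=0$ gives $0\le L_c(w)\le\bar L:=(\log2)/w_{\min}$. The excess loss at $w$ of the model trained at $w'$ is
$$G(w,w')=\langle w,L(w')-L(w)\rangle\ge0.$$
Adding $G(w',w)\ge0$ yields
$$G(w,w')\le\langle w-w',L(w')-L(w)\rangle\le\sqrt K\,\bar L\,|w-w'|.\tag{1}$$

**Margin condition.** For $C\ge1$, let $\mathcal P(C)$ be the class of populations, of any dimension, such that
$$P_c(|f_w(X)|\le t)\le Ct\qquad\text{for all } c,\ w\in W,\ t>0.\tag{2}$$
This is the margin condition used by Ma, Zhang and Zhang, written on the logit scale. We write $\mathbf e_j$ for coordinate vectors. Constants in $\lesssim$ and $\asymp$ depend only on $W$, the labels, and the vector $q$ below.

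## 3 How Allocation Can Change Fairness

The Bayes classifier minimizes the weighted error, so its response is monotone: $\langle w-w',R(w)-R(w')\rangle\le0$. For logistic regression no such rule remains. Call $q\in(0,1)^K$ an *envelope* if
$$\langle w,q\rangle<\min(w_+,w_-)\qquad\text{for all }w\in W.$$
This says that a classifier with error rates $q$ would beat both constant classifiers.

**Theorem 1 (Universality).** *Let $\epsilon\in(0,1)$.*

*(a) Let $q$ be an envelope and let $r_c:W\to[0,q_c]$ be continuous. There is a compactly supported population of dimension at most $2K+5$ with*
$$|R_c(w)-r_c(w)|\le\epsilon\qquad\text{for all } c \text{ and } w\in W.\tag{3}$$
*It lies in $\mathcal P(C)$ for some $C$, and some linear classifier has error at most $\epsilon$ in each of its components. Components with the same $(y_c,q_c,r_c)$ are within $\epsilon$ in total variation.*

*(b) If $w_+=1/2$ on $W$, then (3) can be achieved for all continuous $r_c:W\to[0,1]$ in dimension $2K+2$. Each feature is bounded by $4/\epsilon$, and the Hessian of the training loss at $\theta(w)$ has a positive lower bound that does not depend on $r$.*

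Suppose $w_+\le1/2$ on $W$. This covers the path from data with a minority of positives to full balance. We may then take $q_c$ arbitrarily close to $1$ in the positive cells and small in the negative cells. So the two true positive rates can approximate *any* continuous functions into $[0,1]$, while the false positive rates stay near zero. Each of the following therefore occurs with a perfect generator and 13 features.

- The raw classifier is almost perfectly fair and accurate, and full balancing raises the gap to almost $1$.
- Every allocation has gap almost $1$, although some linear classifier is almost perfectly fair and accurate.
- The gap has any prescribed number of deep local minima.
- The gap is almost $1$ outside an arbitrarily small ball, at whose center the gap and the error almost vanish.

Taking $K=8$ gives the same freedom with generators of arbitrarily small total variation error. Thus the convexity conditions used for ACASA do not follow from bounded features, a margin condition and an accurate generator.

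**Remark 1 (Scope of the construction).** Some restriction on the range is necessary, because the score equation for the intercept gives $\sum_{y_c=+1}w_cR_c(w)\le2w_-$. Part (a) uses a small mass of high-leverage points. Part (b) shows that when the classes are balanced and only the group shares vary, arbitrarily complicated responses arise at a fixed condition number.

## 4 When the Response Is Regular

In Theorem 1(a) the margin constant depends on the target. We now hold it fixed. Let $D_c(w,w')$ be the $P_c$-probability that the classifiers trained at $w$ and $w'$ disagree.

**Theorem 2 (Cube law).** *For every population in $\mathcal P(C)$ and all $w,w'\in W$,*
$$|R_c(w)-R_c(w')|^3\le D_c(w,w')^3\le\frac{80\,C^2}{w_c}\,G(w,w').$$

The right side is computed from two training runs. It involves no dimension, curvature or feature bound.

By (1), the response is Hölder continuous of order $1/3$. It cannot be this rough everywhere, because the losses have only a bounded total amount by which to move. To state the exact restriction, define for $r:[0,1]\to\mathbb R$
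$$[r]^3=\int_0^1\!\!\int_0^1\frac{|r(s)-r(t)|^3}{|s-t|^3}\,ds\,dt.$$
This is the seminorm of $W^{2/3,3}$. Let $\mathcal R(C)$ be the set of uniform limits of responses of populations in $\mathcal P(C)$.

**Theorem 3 (Attainable responses).** *Let $q$ be an envelope. Suppose that $W$ is a segment, parametrized affinely by $s\in[0,1]$. There are constants $C_0$ and $M$, depending only on $W$ and $q$, such that for all $C\ge C_0$:*

*(a) every $r\in\mathcal R(C)$ satisfies $\max_c[r_c]^3\le MC^2$;*

*(b) every continuous $r$ with $0\le r_c\le q_c$ and $\max_c[r_c]^3\le C^2/M$ belongs to $\mathcal R(C)$.*

*For $W$ of any dimension:*

*(c) every $r$ with $0\le r_c\le q_c$ that is Hölder of some order greater than $2/3$ belongs to $\mathcal R(C)$ for some $C$.*

Hence a continuous curve below an envelope is attainable with a bounded margin constant if and only if it lies in $W^{2/3,3}$. The margin condition controls oscillation at small scales. It implies neither monotonicity, convexity nor Lipschitz continuity.

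## 5 Minimax Theory of Allocation Search

### 5.1 Formulation and Algorithm

Let $\xi$ be an error budget met by some $w\in W$. Call $\widehat w$ *$\epsilon$-optimal* if
$$\mathrm{Err}(\widehat w)\le\xi+\epsilon,\qquad \Delta_{\rm EO}(\widehat w)\le\inf\{\Delta_{\rm EO}(w):w\in W,\ \mathrm{Err}(w)\le\xi\}+\epsilon.$$
A search chooses compositions adaptively and trains at each. We compare two kinds of feedback. Under *rate feedback*, a run at $w$ reports $R(w)$; ACASA uses feedback of this kind. Under *loss feedback*, it also reports $L(w)$. Each reported coordinate may carry an arbitrary error of at most $\tau$.

Let $N_{\rm rate}$ and $N_{\rm loss}$ be the smallest numbers of runs with which a randomized search returns an $\epsilon$-optimal composition with probability at least $2/3$, for every population in $\mathcal P(C)$ and every $\xi$. Put
$$\eta=\frac{w_{\min}(\epsilon/8)^3}{80\,C^2}.$$

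Call $S\subset W$ a *cover* if every $w\in W$ has some $w'\in S$ with $G(w,w')\le\eta$. By Theorem 2, a cover represents every trained classifier to within $\epsilon/8$ in each cell. Although the gap has no convex structure, finding a cover is a problem of convex approximation.

Identify the affine hull of $W$ isometrically with $\mathbb R^k$. The function $\varphi(w)=-\langle w,L(w)\rangle$ is convex, and at each $w$ it has a subgradient of norm at most $\sqrt K\bar L$. A run at $w'$ with reported losses $\widetilde L(w')$ gives the affine function $\varphi_{w'}(w)=-\langle w,\widetilde L(w')\rangle-\tau$, which satisfies
$$G(w,w')\le\varphi(w)-\varphi_{w'}(w)\le G(w,w')+2\tau.\tag{4}$$
Write $\varphi_S=\max_{w'\in S}\varphi_{w'}$, and let $\mathcal Z$ be the $\sqrt K\bar L$-neighborhood of $W$ in $\mathbb R^k$.

> **Algorithm 1 (Loss-guided allocation).**
>
> 1. Train at one point of $W$. Let $S$ consist of this point, and set $\gamma=2\bar L$.
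> 2. While $\gamma>\eta$, perform the following stage.
>    - For each $z$ in a minimal $(\sqrt\gamma/2)$-net of $\mathcal Z$, let $Q$ be the subset of $W$ on which $\varphi_S+\frac12|\cdot-z|^2$ is within $\gamma$ of its minimum over $W$.
>    - For each such $z$, repeat $5k$ times: train at the centroid $w'$ of $Q$, and intersect $Q$ with $\{w:\langle\nabla\varphi_{w'}+w'-z,\,w-w'\rangle\le0\}$. If the normal vector vanishes, use any halfspace with $w'$ on its boundary.
>    - Add all newly trained points to $S$, and halve $\gamma$.
> 3. Among the points of $S$ with reported error at most $\xi+\epsilon/4$, return one with the smallest reported gap.

The centroid computations take place in dimension $k$ and do not use the data.

### 5.2 Matching Upper and Lower Bounds

**Theorem 4 (Optimal number of training runs).** *There are $C_0,\epsilon_0>0$, depending only on $W$, such that for all $C\ge C_0$, $\epsilon\le\epsilon_0$ and $0<\tau\le\eta/16$,*
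$$N_{\rm rate}\asymp\Big(\frac{C^2}{\epsilon^3}\Big)^{k},\qquad N_{\rm loss}\asymp\Big(\frac{C^2}{\epsilon^3}\Big)^{k/2}.$$
*The first rate is attained by a uniform grid and the second by Algorithm 1. Both lower bounds hold in dimension $K+7$. The second persists if each run also reports $\theta(w)$ to precision $\tau$.*

With rate feedback, no adaptive search improves on a grid by more than a constant factor in the worst case. With loss feedback, tuning a single cell takes order $\epsilon^{-3/2}$ runs instead of $\epsilon^{-3}$. The upper bounds use (2) only in the real cells, and the generators need not be accurate.

### 5.3 Finite Samples

Now replace each real cell by the empirical distribution of at least $n$ independent observations. The synthetic components may depend on these observations in any way. Let $\mathrm{Err}(w)$ and $\Delta_{\rm EO}(w)$ denote the true criteria of the classifier fitted to these data at $w$.

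By the Vapnik–Chervonenkis inequality, there is an event of probability at least $1-e^{-x}$ on which, in each real cell, every halfspace and every slab has empirical mass within
$$\rho_n=M_0\sqrt{(d+x)/n}$$
of its true mass. Here $M_0$ is an absolute constant.

**Corollary 1.** *Run Algorithm 1 on the empirical losses and error rates, with $\tau=0$ and with threshold $\xi+\epsilon/4+2\rho_n$ in Step 3. Suppose that the event above holds and that the fitted scores satisfy (2) under the true real-cell distributions. Then the output is $(\epsilon+6\rho_n)$-optimal.*

Proposition 1 of Ma, Zhang and Zhang bounds the excess gap by a term of order $n^{-1/4}$, up to logarithms, plus a generator term, under a convexity condition. Corollary 1 has order $n^{-1/2}$, no generator term and no such condition. The benchmarks differ: theirs is the best population-risk classifier, and ours is the best fitted classifier over all of $W$.

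## 6 Discussion

For logistic regression, convexity of training places no restriction on the shape of the fairness gap as a function of the allocation. It does limit how fast predictions can change relative to the training losses. That limit determines both the attainable curves and the cost of global search.

These are worst-case results, and typical responses may be much simpler. The lower bounds concern searches that see the outcomes of training runs, and do not apply to procedures that inspect the data directly. The dimension in Theorem 3(b) and (c) grows with the accuracy of approximation. For $k\ge2$, Theorem 3 gives necessary and sufficient conditions with the same exponent $2/3$, but not an exact characterization.

## Appendix A. Proofs

Throughout, $U$ is uniform on $[0,1]$ and $\|\cdot\|$ is the $L^2[0,1]$ norm. We write $\mathcal M$ for the uncentered Hardy–Littlewood maximal operator, which is bounded on $L^2$. The Brier vector $\Lambda^{\rm Br}_c(w)=|w-\mathbf e_c|^2\in[0,2]$ satisfies
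$$\langle w,\Lambda^{\rm Br}(w')-\Lambda^{\rm Br}(w)\rangle=|w-w'|^2.\tag{5}$$

### A.1 Proof of Theorems and Corollary

#### Proof of Theorem 1

The following lemma, proved in Section A.2, turns a prescribed family of scores into a population.

**Lemma 1 (Realization).** *For each envelope $q$ there is $\kappa\in(0,1)$, depending only on $W$ and $q$, with the following property. Let $\phi_c:[0,1]\to\mathbb R^m$ be Lipschitz, let $v:W\to\mathbb R^m$ and $\Lambda:W\to\mathbb R^K$ be continuous, and put $g_{c,w}(u)=v(w)\cdot\phi_c(u)$. Suppose that for some $\delta>0$ and all $c,w,w'$,*
$$g_{c,w}'\ge\delta,\qquad g_{c,w}^2\le\kappa,\qquad|\Lambda_c(w)|\le\kappa,\qquad\|g_{c,w'}-g_{c,w}\|^2\le\langle w,\Lambda(w')-\Lambda(w)\rangle.\tag{6}$$
*Then there is a sequence of compactly supported populations in $\mathcal P(4/\delta)$, with features in $\mathbb R^4\times\mathbb R^m\times\mathbb R^K$, such that:*

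1. *$\theta(w)$, $L(w)$ and $R(w)$ converge uniformly on $W$, and $R_c(w)\to q_c\,\mathbb P(g_{c,w}(U)<0)$.*
2. *For given $(\phi_c)$, the limits at $w$ depend only on $(w,v(w),\Lambda(w))$.*
3. *Apart from a mass tending to zero, component $c$ consists of the points $y_c(0,\phi_c(U),0)$ and atoms of the form $y_c(\mathbf e_j,0,0)$. This part depends on $c$ only through $(y_c,q_c,\phi_c)$.*

**Part (a).** By uniform approximation we may assume that $r$ is Lipschitz. Take $\phi_c(u)=(u,\mathbf e_c)\in\mathbb R^{1+K}$, giving components with equal $(y_c,q_c,r_c)$ the same coordinate vector. Choose $v$ so that
$$g_{c,w}(u)=\delta\big(u-r_c(w)/q_c\big),$$
and let $\Lambda=\kappa\Lambda^{\rm Br}/2$. By (5), condition (6) holds for small $\delta$. The limiting response is $r$.

Item 3 of the lemma gives the total variation claim. It also provides the accurate linear classifier: put coefficient $1$ on the first $4+m$ features and $0$ elsewhere, with no intercept.

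**Part (b).** Order the components so that $y_1=+1$, and let $\alpha=\epsilon/4$. Write $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^K\times\mathbb R^{1+K}$.

*Step 1: a base population.* Let $P_c^0$ be the following mixture.

- With probability $\alpha$, $x=(1,x',0)$. Here $x'=\mathbf e_c$ with probability $2/(K+2)$, and each other value in $\{0,\mathbf e_1,\dots,\mathbf e_K\}$ has probability $1/(K+2)$.
- With probability $1-2\alpha$, $x=(0,0,y_c(U,\mathbf e_c))$.
- With probability $\alpha$, $x=(0,0,-\frac{1-2\alpha}{\alpha}y_c(\frac12,\mathbf e_c))$.

Thus $\mathbb E_cx''=0$. Since $w_+=w_-$, the score equations are solved by
$$b=\beta_0=0,\qquad\beta''=0,\qquad\beta'_j(w)=y_j\log(1+2w_j).$$
The support affinely spans the feature space, so the Hessian there is positive definite. In the coordinates $b$, $\beta''$ and $(b+\beta_0,\beta')$ it is block diagonal. Let $H(w)$ be its $\beta''$ block.

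*Step 2: a perturbation.* Let $P_c=(1-\delta)P_c^0+\delta Q_c$. For $c\ne1$, $Q_c$ is the point mass at $(1,0,0)$. The distribution $Q_1$ is finitely supported in $\{x_0=1,|x'|\le1,|x''|\le1\}$. In the coordinates above, the loss under each $Q_c$ does not depend on $b$. The implicit function theorem therefore gives, uniformly on $W$,
$$b=O(\delta^2),\qquad\beta''=\delta\,w_1H(w)^{-1}\,\mathbb E_{Q_1}\big[\sigma(-\beta'(w)\cdot x')\,x''\big]+O(\delta^2).$$

*Step 3: density.* We use a classical argument (Pinkus, 1999). The map $w\mapsto\beta'(w)$ is a homeomorphism onto a compact set $T\subset\{u_1>0\}$. Consider the closed span in $C(T)$ of the functions $u\mapsto\sigma(-u\cdot x')$ with $|x'|\le1$. It contains their derivatives in $x'$ at $0$. All odd Taylor coefficients of $\sigma$ are nonzero, so it contains all odd polynomials. These are dense in $C(T)$, because every continuous function on $T$ extends oddly to $T\cup(-T)$.

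Hence we can choose $Q_1$ and $t>0$, independently of $\delta$, so that for small $\delta$ every coordinate of $\beta''/(\delta t)$ is within $\epsilon/8$ of that of $(1,-r(w))$. For small $\delta$, the points of the second kind then have $y_cf_w/(\delta t)$ within $3\epsilon/8$ of $U-r_c(w)$. Consequently
$$|R_c(w)-r_c(w)|\le3\epsilon/8+2\alpha+\delta\le\epsilon.$$
As $\delta\to0$, the Hessian converges uniformly to that of the base population, which does not depend on $r$. ∎

#### Proof of Theorem 2

The Bregman divergence of $\ell$ is a Bernoulli Kullback–Leibler divergence. By Pinsker's inequality,
$$\ell(t')-\ell(t)-\ell'(t)(t'-t)=\mathrm{KL}\big(\sigma(t)\,\|\,\sigma(t')\big)\ge2\big(\sigma(t')-\sigma(t)\big)^2.$$
Apply this with $t=y_cf_w(X)$ and $t'=y_cf_{w'}(X)$, and average with weights $w$. The linear term vanishes by optimality of $\theta(w)$, so
$$2w_c\,\mathbb E_c\big(\sigma(f_{w'})-\sigma(f_w)\big)^2\le G(w,w').\tag{7}$$
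Let $0<t\le1$. If the predictions differ and $|f_w|>t$, then $|\sigma(f_{w'})-\sigma(f_w)|\ge\sigma(t)-\frac12\ge0.23\,t$. Markov's inequality gives
$$D_c(w,w')\le P_c(|f_w|\le t)+\frac{10\,G(w,w')}{w_ct^2}.\tag{8}$$
If $D_c(w,w')>0$, use (2) with $t=D_c(w,w')/(2C)$. ∎

#### Proof of Theorem 3

**Part (a).** By Fatou's lemma it suffices to consider a population in $\mathcal P(C)$. Fix $c$, write $f_s=f_{w(s)}$, and let $T(s)=P_c(f_s\ge0)$. Then $[T]=[R_c]$.

*Step 1: smoothing at dyadic scales.* For $j\ge1$, let
$$t_j=2^{-j},\qquad\psi_j(f)=\min\{(f-t_j)_+,t_j\},\qquad T_j(s)=t_j^{-1}\mathbb E_c\psi_j(f_s).$$
By (2), $0\le T-T_j\le\epsilon_j:=2Ct_j$.

Let $\Delta$ denote an increment from $s$ to $s'>s$, and put $F(s)=\langle w(1)-w(0),L(w(s))\rangle$. The function $F$ is bounded. The increments $\Delta\psi_j(f)$ have a common sign and sum to the increment of $\min\{f_+,1\}$, which is at most $6|\Delta\sigma(f)|$ in absolute value. By (7) and (1),
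$$\sum_j\mathbb E_c(\Delta\psi_j)^2\lesssim(s'-s)\big(F(s)-F(s')\big).\tag{9}$$

If $\Delta\psi_j\ne0$, then either $\min(|f_s|,|f_{s'}|)\le2t_j$ or $|\Delta\psi_j|=t_j$. This event has probability at most $4Ct_j+t_j^{-2}\mathbb E_c(\Delta\psi_j)^2$. For fixed $j$ and small $s'-s$, this is at most $5Ct_j$. The Cauchy–Schwarz inequality then gives
$$t_j(\Delta T_j)^2\le5C\,\mathbb E_c(\Delta\psi_j)^2.$$

Divide by $s'-s$, and sum over $j\le J$ and over a fine partition of $[0,1]$. By (9), the right side is bounded by a telescoping sum of order $C$. The piecewise linear interpolants of $T_j$ converge uniformly to $T_j$. Using weak lower semicontinuity in $H^1$ and then letting $J\to\infty$, we obtain
$$\sum_jt_j\|T_j'\|^2\lesssim C.\tag{10}$$

*Step 2: summing the scales.* Suppose $T(s)\ne T(t)$. Since $\epsilon_1\ge1$, some $j$ satisfies $2\epsilon_j<|T(s)-T(t)|\le4\epsilon_j$. For this $j$,
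$$\epsilon_j<|T_j(s)-T_j(t)|\le|s-t|\,\mathcal MT_j'(s).$$
Integrating first in $t$, as in Nguyen (2006), and using (10),
$$[T]^3\le64\sum_j\epsilon_j^3\iint\frac{\mathbf 1\{|s-t|\,\mathcal MT_j'(s)>\epsilon_j\}}{|s-t|^3}\,dt\,ds\le64\sum_j\epsilon_j\|\mathcal MT_j'\|^2\lesssim C^2.$$

**Parts (b) and (c).**

*Step 1: scores from approximations of the target.* Fix $c$ and let $\rho=r_c/q_c$. Suppose that $\rho_j:W\to[0,1]$, $j\ge0$, are Lipschitz with $|\rho_j-\rho|\le2^{-j-1}$. Fix $n$. Define odd Lipschitz functions $\vartheta_j$ by
$$\vartheta_j'(z)=\mathbf 1\{2\cdot2^{-j}\le|z|\le7\cdot2^{-j}\}\quad(j<n),\qquad\vartheta_n'(z)=\mathbf 1\{|z|\le7\cdot2^{-n}\},$$
and set
$$\bar g_w(u)=\delta\sum_{j=0}^n\vartheta_j\big(u-\rho_j(w)\big),\qquad u\in[0,2].$$
Then $|\bar g_w|\le14\delta$. Put $z=u-\rho_n(w)$. Because $|\rho_j-\rho_n|\le2^{-j}$, the following hold.

- All terms vanish at $z=0$.
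- Term $j<n$ has slope $1$ when $3\cdot2^{-j}\le|z|\le6\cdot2^{-j}$, and term $n$ has slope $1$ when $|z|\le6\cdot2^{-n}$. Hence $\bar g_w'\ge\delta$.
- Term $j<n$ has nonzero slope only if $2^{-j}\le|z|\le8\cdot2^{-j}$. Hence at most five terms have nonzero slope at any point.

Along any segment $w(s)$, the last property and the Cauchy–Schwarz inequality give
$$\int_0^2(\partial_s\bar g_{w(s)})^2\,du\le\delta^2E_c(s)^2,\qquad E_c^2:=70\sum_{j\ge0}2^{-j}(\partial_s\rho_j)^2.$$

To obtain a finite-dimensional family, let $g_{c,w}$ be the piecewise linear function on $[0,1]$ whose value at $i/N$ is the average of $\bar g_w$ over $[i/N,(i+1)/N]$. This operation is a linear contraction from $L^2[0,2]$ to $L^2[0,1]$. It preserves the uniform bound and the lower bound on the slope, and it moves the sign change by at most $2/N$. Using a separate block of hat functions for each $c$, the family has the form required in Lemma 1. With $E^2=\sum_cE_c^2$,
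$$\|g_{c,w(s')}-g_{c,w(s)}\|\le\delta\Big|\int_s^{s'}E\Big|.\tag{11}$$
As $n,N\to\infty$, $q_c\mathbb P(g_{c,w}(U)<0)\to r_c(w)$ uniformly. It remains to choose $\rho_j$, $\Lambda$ and $\delta$, independently of $n$ and $N$, so that (6) holds.

*Step 2: part (c).* Let $\rho$ be Hölder of order $\gamma\in(2/3,1)$. The functions $\rho_j(w)=\min_{w'}\{\rho(w')+\lambda_j|w-w'|\}$ have the required accuracy for some $\lambda_j=O(2^{j(1-\gamma)/\gamma})$. Since $\sum_j2^{-j}\lambda_j^2<\infty$, (11) gives $\|g_{c,w'}-g_{c,w}\|=O(\delta|w-w'|)$. Take $\Lambda=\kappa\Lambda^{\rm Br}/2$ and $\delta$ small.

*Step 3: approximations for part (b).* Let $\omega_I$ be the oscillation of $\rho$ on a dyadic interval $I$. If $\omega_{[0,1]}\le2^{-j-1}$, let $\rho_j\equiv\rho(0)$. Otherwise, let $\rho_j$ interpolate $\rho$ linearly on the maximal dyadic intervals with $\omega_I\le2^{-j-1}$. These form a finite partition, by uniform continuity.

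An interval with parent $J$ is used only at levels with $2^{-j-1}<\omega_J$. The sum of $2^{-j}$ over those levels is at most $4\omega_J$. Therefore
$$\sum_j2^{-j}\|\rho_j'\|^2\le16\sum_{J\text{ dyadic}}\frac{\omega_J^3}{|J|}.$$
The inequality of Garsia, Rodemich and Rumsey (1970) gives, for continuous $\rho$,
$$\omega_J^3\lesssim|J|^{1/2}\iint_{J\times J}\frac{|\rho(s)-\rho(t)|^3}{|s-t|^{5/2}}\,ds\,dt.$$
Since $\sum_{J\ni s,t}|J|^{-1/2}\lesssim|s-t|^{-1/2}$, we conclude that $\|E\|^2\lesssim\max_c[r_c]^3$.

*Step 4: the vector $\Lambda$ for part (b).* Let $V(s)=-2\delta^2\int_0^s(s-t)\,\mathcal ME(t)^2\,dt$. Choose $\nu\in\mathbb R^K$ with $\langle w(s),\nu\rangle=s$, and set
$$\Lambda_c(w(s))=V(s)+V'(s)(\nu_c-s).$$
Let $I$ be the interval between $s$ and $s'$. On $I$ we have $\mathcal ME\ge|I|^{-1}\int_IE$. By Taylor's formula,
$$\langle w(s),\Lambda(w(s'))-\Lambda(w(s))\rangle=2\delta^2\int_I|t-s|\,\mathcal ME(t)^2\,dt\ge\delta^2\Big(\int_IE\Big)^2.$$
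With (11), this is the last condition in (6).

Take $\delta=4/C$. Then $g_{c,w}^2\le(56/C)^2$ and $|\Lambda_c|\lesssim\delta^2\|E\|^2\lesssim1/M$. Both are at most $\kappa$ when $C_0$ and $M$ are large, so Lemma 1 applies. ∎

#### Proof of Theorem 4

*Step 1: a cover suffices.* Let $S$ be a cover and let $w$ satisfy $\mathrm{Err}(w)\le\xi$. By Theorem 2, some $w'\in S$ has all error rates within $\epsilon/8$ of those at $w$. Since $\tau\le\epsilon/8$, this point passes the test in Step 3 of the algorithm. The output therefore has error at most $\xi+\epsilon/4+\tau$ and gap at most $\Delta_{\rm EO}(w)+\epsilon/4+4\tau$. So it is $\epsilon$-optimal.

By (1), a net of mesh $\eta/(\sqrt K\bar L)$ is a cover. Hence $N_{\rm rate}\lesssim\eta^{-k}$.

*Step 2: Algorithm 1 produces a cover.* We show that $\varphi-\varphi_S\le\gamma$ on $W$ at the start of every stage and at termination. By (4), this holds initially, and at termination it implies that $S$ is a cover.

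Let $S'$ be the set at the end of a stage. Fix a net point $z$, and let $F,F_S,F_{S'}$ denote $\varphi,\varphi_S,\varphi_{S'}$ with $\frac12|\cdot-z|^2$ added. Then
$$F_S\le F_{S'}\le F\le F_S+\gamma.$$
Consequently the initial convex body $Q$ contains the minimizer $w^\circ$ of $F_{S'}$ over $W$, and $F_{S'}\le\min F_{S'}+2\gamma$ on $Q$.

A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Since $(1-1/e)^{5k}<8^{-k}$, some point $x\in w^\circ+\frac18(Q-w^\circ)$ is cut off, say by the run at $w'$. Convexity, the definition of the cut and (4) give
$$\min F_{S'}+\frac\gamma4\ge F_{S'}(x)\ge\varphi_{w'}(x)+\tfrac12|x-z|^2\ge\varphi_{w'}(w')+\tfrac12|w'-z|^2\ge\min F-2\tau.$$

Now let $w\in W$, and let $v$ be a subgradient of $\varphi$ at $w$ with $|v|\le\sqrt K\bar L$. Choose the net point $z$ within $\sqrt\gamma/2$ of $w+v$. For every $x\in W$,
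$$F(x)\ge F(w)+\langle v+w-z,x-w\rangle+\tfrac12|x-w|^2\ge F(w)-\gamma/8.$$
Combining the two displays,
$$\varphi(w)-\varphi_{S'}(w)=F(w)-F_{S'}(w)\le3\gamma/8+2\tau\le\gamma/2.$$
This completes the induction. A stage uses $O(\gamma^{-k/2})$ runs, so $N_{\rm loss}\lesssim\eta^{-k/2}$.

*Step 3: populations with a hidden fair region.* Take the envelope $q_c=q_0:=w_{\min}/2$. Put $\delta=4/C$ and $\nu=2\epsilon/q_0$, where $\epsilon_0$ is small enough that $\nu\le1/6$. Let $\psi$ equal $1$ on $|u-\frac12|\le\nu$, vanish on $|u-\frac12|\ge3\nu$, and be linear in between.

For a continuous $\zeta:W\to[0,1]$, give component $B+$ the scores
$$g_w(u)=2\delta\big\{u-\tfrac12+\nu\,\zeta(w)\,\psi(u)\big\}.$$
Give all other components the same scores with $\zeta\equiv1$. This uses $m=3$ features, which do not depend on $\zeta$. We have
$$g_w'\ge\delta,\qquad|g_w|\le2\delta,\qquad\|g_{w'}-g_w\|^2\le24\,\delta^2\nu^3\big(\zeta(w')-\zeta(w)\big)^2.\tag{12}$$
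Choose $C_0$ so that $4\delta^2\le\kappa$. The zero of $g_w$ is at $\frac12-\nu\zeta(w)$. So whenever Lemma 1 applies, the limiting gap is $2\epsilon(1-\zeta(w))$.

We use two constructions, each indexed by a center $w^j\in W$.

For loss feedback, let
$$h=(48\delta^2\nu^3/\kappa)^{1/2},\qquad\zeta_j(w)=(1-|w-w^j|/h)_+,\qquad\Lambda=\kappa\Lambda^{\rm Br}/2.$$
Then (5) and (12) give (6). The vector $\Lambda$ does not depend on $j$. By item 2 of Lemma 1, neither do the limits of $\theta(w)$, $L(w)$ and $R(w)$ at points where $\zeta_j(w)=0$.

For rate feedback, let $h=384\,\delta^2\nu^3/\kappa$, which is at most $1$ for small $\epsilon_0$. Put $X(w)=(h,w-w^j)\in\mathbb R^{1+K}$ and $\widehat X=X/|X|$. Set
$$\zeta_j(w)=\big(2h/|X(w)|-1\big)_+,\qquad\Lambda_c(w)=-\tfrac\kappa2\big\langle\widehat X(w),(h,\mathbf e_c-w^j)\big\rangle.$$
Then $|\Lambda_c|\le\kappa$, and
$$\langle w,\Lambda(w')-\Lambda(w)\rangle=\tfrac\kappa4|X(w)|\,|\widehat X(w')-\widehat X(w)|^2\ge\tfrac{\kappa h}{16}\big(\zeta_j(w')-\zeta_j(w)\big)^2.$$
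So (6) holds again. The limit of $R(w)$ does not depend on $j$ at points where $\zeta_j(w)=0$.

*Step 4: counting.* In both constructions $\zeta_j(w^j)=1$, and $\zeta_j$ vanishes at distance $2h$ or more from $w^j$. We can therefore choose $J\gtrsim h^{-k}$ centers whose regions $\{\zeta_j>0\}$ are disjoint. For each $j$, take a population from Lemma 1 that is within $\min(\tau,\epsilon/5)$ of its limits. Every $\epsilon$-optimal point for $\xi=1$ then lies in region $j$. Outside that region, the feedback may be set equal to the common limiting values.

Run a search with $N$ training runs against these common values. Its queries and its output meet at most $N+1$ regions. On any population whose region is not met, the search behaves identically and fails. Averaging over $j$ and over the randomness of the search gives $(N+1)/J\ge2/3$.

Since $h\asymp(\epsilon^3/C^2)^{1/2}$ in the first construction and $h\asymp\epsilon^3/C^2$ in the second, both lower bounds follow. ∎

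#### Proof of Corollary 1

Step 2 of the preceding proof does not use (2), so the algorithm produces a cover for the empirical problem. Let $w$ satisfy $\mathrm{Err}(w)\le\xi$, and let $w'$ be its representative in the cover.

Apply (8) to the empirical distributions with $t=\epsilon/(16C)$. The slab $\{|f_w|\le t\}$ has empirical mass at most $Ct+\rho_n$. So the empirical disagreement in each real cell is at most $\epsilon/8+\rho_n$. The empirical rates at $w'$ are therefore within $\epsilon/8+2\rho_n$ of the true rates at $w$, and $w'$ passes the test.

The output has true error at most $\xi+\epsilon/4+3\rho_n$ and true gap at most $\Delta_{\rm EO}(w)+\epsilon/4+6\rho_n$. ∎

### A.2 Proof of Technical Lemmas

The proof of Lemma 1 uses a small mass of distant points for two purposes. They confine the coefficient vector to a cone, and they add a linear cost to the loss of each component.

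**Lemma 2 (Steering).** *Let $P_c^0$ be compactly supported distributions on $\mathbb R^m$, with losses $\mathcal L_c^0$, and put $\mathcal L_w^0=\sum_cw_c\mathcal L_c^0$. Let $\beta:W\to\mathbb R^m$ and $\pi:W\to(0,\infty)^K$ be continuous. Suppose that for every $w$, the score $\beta(w)\cdot X$ is not almost surely constant under $\sum_cw_cP_c^0$, and:*

*(i) $\partial_b\mathcal L_w^0(0,\beta(w))=0$;*

*(ii) $\Phi(w,w'):=\langle\nabla_\beta\mathcal L_w^0(0,\beta(w)),\beta(w')\rangle+\langle w,\pi(w')\rangle$ is zero for $w'=w$ and positive otherwise.*

*Regard $P_c^0$ as a distribution on $\mathbb R^m\times\{0\}\subset\mathbb R^{m+K}$. There are compactly supported populations $P_c^n=(1-\frac2n)P_c^0+\frac2nO_c^n$ whose fits exist and are unique for large $n$, and for which, uniformly on $W$,*
$$\theta(w)\to\theta^\circ(w):=(0,\beta(w),\pi(w)),\qquad L_c(w)\to\mathcal L_c^0(0,\beta(w))+\pi_c(w).$$
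*Each $O_c^n$ is the law of $U\mathbf e_1$ plus an independent random vector.*

**Proof.** Let $\Gamma$ be the convex cone generated by the vectors $(\beta(w),\pi(w))$. These form a compact set on which the last $K$ coordinates are positive. So $\Gamma$ is closed and its polar cone has nonempty interior. Let $Z$ be uniform on the intersection of the polar cone with the unit ball. Then $N(\gamma)=\mathbb E(Z\cdot\gamma)_+$ is continuous and vanishes exactly on $\Gamma$.

Let $O_c^n$ be the law of $U\mathbf e_1-y_cZ'$, where $Z'$ equals $n\mathbf e_{m+c}$ or $n^2Z$ with equal probability. Write $\theta=(b,\gamma)$ and $\gamma=(\beta,\pi)$. Since $0\le\ell(t)-(-t)_+\le\log2$,
$$\mathcal L_c^n(\theta)=\mathcal L_c^0(b,\beta)+(\pi_c)_++nN(\gamma)+O\big((1+|\theta|)/n\big).\tag{13}$$

We claim that $\theta^\circ(w)$ is the unique minimizer of $J_w(\theta)=\mathcal L_w^0(b,\beta)+\langle w,\pi\rangle$ over $\mathbb R\times\Gamma$. Let $\gamma=\sum_it_i(\beta(w^i),\pi(w^i))$ with $t_i\ge0$. By (i) and (ii), $J_w(\theta)-J_w(\theta^\circ(w))$ is a Bregman divergence of $\mathcal L_w^0$ plus $\sum_it_i\Phi(w,w^i)$. Both terms are nonnegative. If both vanish, then $\gamma=t(\beta(w),\pi(w))$ for some $t\ge0$, and $b+t\beta(w)\cdot X=\beta(w)\cdot X$ almost surely. This forces $t=1$ and $b=0$.

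Fix $\rho>0$. For large $n$ and all $w$, the loss $\sum_cw_c\mathcal L_c^n$ is strictly larger on the sphere of radius $\rho$ about $\theta^\circ(w)$ than at its center. Otherwise, take a convergent subsequence of counterexamples. By (13), its limit $(w,\theta)$ satisfies $N(\gamma)=0$, $|\theta-\theta^\circ(w)|=\rho$ and $J_w(\theta)\le J_w(\theta^\circ(w))$. This contradicts the claim.

By convexity, a global minimizer lies inside the sphere. It is unique because $Z$ has a density, which makes the loss strictly convex. This proves uniform convergence of $\theta(w)$.

Finally, comparing the objective at the minimizer with its value at $\theta^\circ(w)$ shows that $nN(\gamma)\to0$ uniformly at the minimizers. Convergence of each $L_c(w)$ follows from (13). ∎

#### Proof of Lemma 1

*Step 1: the base population.* Choose $\alpha>0$ such that $q_c+\alpha<1$ for all $c$ and $\langle w,q\rangle+\alpha<\min(w_+,w_-)$ on $W$. Define $P_c^0$ on $\mathbb R^4\times\mathbb R^m$ as follows.

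- With probability $q_c$, the point is $y_c(0,\phi_c(U))$.
- With probability $\alpha$, it is $\mathbf e_1$ if $y_c=+1$ and $-\mathbf e_2$ otherwise.
- With the remaining probability, it is $\mathbf e_3$ if $y_c=+1$ and $-\mathbf e_4$ otherwise.

We apply Lemma 2 with $\beta(w)=(s_+,s_-,z_+,z_-,v)(w)$. The three kinds of point then have signed scores $y_cf$ equal to $g_{c,w}(U)$, $s_{y_c}(w)$ and $z_{y_c}(w)$.

Let $s_0=\log3$, so that $\ell'(0)=-\frac12$ and $\ell'(s_0)=-\frac14$. Subtract the tangents of $\ell$ at these two points:
$$\chi_0(t)=\ell(t)-\ell(0)+t/2,\qquad\chi_1(t)=\ell(t)-\ell(s_0)+(t-s_0)/4.$$
For $y=\pm$, put
$$h_c=\frac{q_c}2+\frac\alpha4,\qquad H_y(w)=\sum_{c:\,y_c=y}w_ch_c,\qquad\mu_y(w)=\sum_{c:\,y_c=y}w_c(1-q_c-\alpha).$$
The choice of $\alpha$ gives $0<2H_{-y}<\mu_y$. So a continuous function $z_y(w)>0$ is defined by
$$\mu_y(w)\,\ell'(z_y(w))=-H_{-y}(w).\tag{14}$$

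*Step 2: the choice of $s_\pm$.* Let $\lambda\ge1$ be a constant fixed below, and require $\lambda^2\kappa\le1$. In this step, implied constants do not depend on $\lambda$ or $\kappa$. Put
$$\bar\Lambda=\lambda(\Lambda+\kappa\Lambda^{\rm Br}),\qquad\varrho(w,w')^2=\max_c\|g_{c,w'}-g_{c,w}\|^2+\kappa|w-w'|^2.$$
By (5) and (6), $|\bar\Lambda_c|\le3\sqrt\kappa$ and
$$\langle w,\bar\Lambda(w')-\bar\Lambda(w)\rangle\ge\lambda\,\varrho(w,w')^2.\tag{15}$$

Writing $g_c$ for $g_{c,w}(U)$, we choose $s=(s_+,s_-)$ to solve
$$\sum_yy\,\alpha w_y\,\chi_1'(s_y)=-\sum_cy_cw_cq_c\,\mathbb E\chi_0'(g_c),\tag{16}$$
$$\sum_y\alpha w_y\big\{s_y\chi_1'(s_y)-\chi_1(s_y)\big\}=-\langle w,\bar\Lambda(w)\rangle-\sum_cw_cq_c\,\mathbb E\big\{g_c\chi_0'(g_c)-\chi_0(g_c)\big\}.\tag{17}$$
The left sides vanish at $(s_0,s_0)$. Their Jacobian there is
$$\alpha\ell''(s_0)\begin{pmatrix}w_+&-w_-\\s_0w_+&s_0w_-\end{pmatrix},$$
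which is invertible uniformly on $W$. For small right sides $\zeta\in\mathbb R^2$, there is thus a smooth solution $S(w,\zeta)$ with $S(w,0)=(s_0,s_0)$. As $\partial_wS(w,0)=0$,
$$|S(w',\zeta')-S(w,\zeta)|\lesssim|\zeta'-\zeta|+|\zeta|\,|w'-w|.$$

Let $\zeta(w)$ be the pair of right sides in (16) and (17). Then $|\zeta(w)|\lesssim\sqrt\kappa$. By (15), $\langle w,\bar\Lambda(w)\rangle=\min_{w'}\langle w,\bar\Lambda(w')\rangle$, and this is Lipschitz in $w$ with constant $3\sqrt{K\kappa}$. On $|t|\le\sqrt\kappa$, the functions $\chi_0'(t)$ and $t\chi_0'(t)-\chi_0(t)$ are $1$-Lipschitz and bounded by $\sqrt\kappa$. Hence $|\zeta(w')-\zeta(w)|\lesssim\varrho(w,w')$.

For small $\kappa$, the function $s(w)=S(w,\zeta(w))$ therefore satisfies
$$|s_y(w)-s_0|\lesssim\sqrt\kappa,\qquad|s(w')-s(w)|\le M_1\varrho(w,w'),\tag{18}$$
with $M_1$ depending only on $W$ and $q$. Fix $\lambda=1+(M_1^2+1)/8$, and then take $\kappa$ small.

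*Step 3: the costs.* Define
$$\pi_c(w)=h_cz_{-y_c}(w)+\alpha\Big\{\frac{s_{y_c}(w)}4-\chi_1(s_{y_c}(w))\Big\}+q_c\,\mathbb E\Big\{\frac{g_{c,w}}2-\chi_0(g_{c,w})\Big\}+\bar\Lambda_c(w).$$
This is at least $\alpha s_0/4-O(\sqrt\kappa)$, so it is positive for small $\kappa$.

By (14), the derivative of the loss in the intercept is
$$-\sum_yy\,(H_{-y}+H_y)+\sum_cy_cw_c\big\{\alpha\chi_1'(s_{y_c})+q_c\mathbb E\chi_0'(g_c)\big\}.$$
The first sum is zero, and the second is zero by (16). This is condition (i) of Lemma 2.

In $\Phi(w,w')$, the terms containing $z_\pm(w')$ cancel by (14), and the tangent terms cancel as well. Write $s_c,g_c$ for the signed scores at $w$, and $\tilde s_c,\tilde g_c$ for those at $w'$. What remains is
$$\Phi(w,w')=\sum_cw_c\Big[\bar\Lambda_c(w')+\alpha\big\{\chi_1'(s_c)\tilde s_c-\chi_1(\tilde s_c)\big\}+q_c\mathbb E\big\{\chi_0'(g_c)\tilde g_c-\chi_0(\tilde g_c)\big\}\Big].$$
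Equation (17) says that $\Phi(w,w)=0$. Subtracting this identity leaves $\langle w,\bar\Lambda(w')-\bar\Lambda(w)\rangle$ minus Bregman divergences of $\chi_0$ and $\chi_1$. Since $\ell''\le\frac14$, (15) and (18) give
$$\Phi(w,w')\ge\lambda\varrho(w,w')^2-\frac18\sum_cw_c\big\{\alpha(\tilde s_c-s_c)^2+q_c\|\tilde g_c-g_c\|^2\big\}\ge\varrho(w,w')^2.$$
This is positive for $w'\ne w$, so (ii) holds. The score is not constant because the atoms have scores of both signs. Thus Lemma 2 applies.

*Step 4: the response and the margin.* The values $\beta(w)$ and $\pi(w)$ were built from $(w,v(w),\Lambda(w))$ alone, which gives item 2. Item 3 holds by construction.

For small $\kappa$ we have $s_\pm\ge1$. Let $t_0=\frac12\min\{1,\min_{y,w}z_y(w)\}$, which depends only on $W$ and $q$. By uniform convergence of $\theta(w)$, the following hold for large $n$ and all $w$.

- The four atoms are classified correctly, with $|f_w|>t_0$.
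- On the points $y_c(0,\phi_c(u),0)$, the signed score has slope at least $\delta/2$ in $u$ and is uniformly close to $g_{c,w}(u)$.
- The first coefficient is at least $\frac12$, so under $O_c^n$ the score has a density bounded by $2$.

The first two properties give the limit of $R_c(w)$ in item 1. Together, the three give (2) with constant $\max\{1/t_0,\,4/\delta,\,4\}$. Condition (6) forces $\delta\le2\sqrt\kappa$, so this maximum equals $4/\delta$ when $\kappa$ is small. ∎
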